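# Dynamic Rank-Maximal Matchings with a Few Spare Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of applicants to posts when applicants rank the posts. A matching is *rank-maximal* if its numbers of first choices, second choices, and so on, form a lexicographically largest vector. When vertices and edges come and go, keeping such a matching can force $\Omega(n)$ reassignments per update, where $n$ counts applicants and seats. The known update algorithms have time bounds that are at least linear in the size of the graph.

We show that both costs fall sharply if capacities may be adjusted slightly. For unit capacities, we maintain a matching that is *exactly* rank-maximal once at most an $\varepsilon$ fraction of the posts get a second seat. Alternatively, at most an $\varepsilon$ fraction of the posts are closed. In general, a capacity $c$ changes by at most $\lceil\varepsilon c\rceil$. The algorithm is deterministic and fully dynamic, and makes $O(\varepsilon^{-3}\log^4 n)$ amortized changes per update for arbitrary preference lists. With $r$ ranks and lists of length at most $d$, its amortized time is $rd\,\varepsilon^{-4}n^{o(1)}$, apart from storing the edges of new posts.

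For sufficiently large capacities, of order $\varepsilon^{-1}\log n$ or more, the number of changes is $O(\varepsilon^{-1}\log^2 n)$. For constant $\varepsilon$, no deterministic algorithm improves this bound. The results extend to maximum-weight matchings and to stable matchings with strict preferences.

## 1 Introduction

An instance of matching under one-sided preferences is a bipartite graph $G=(\mathcal A\cup\mathcal P,E)$ of applicants and posts. Each edge has a rank, and a smaller rank means a more preferred post. Ties and unused ranks are allowed. Post $p$ has $c(p)\ge1$ seats, and the basic model has $c\equiv1$. A rank-maximal matching [1] has as many rank 1 edges as possible, then as many rank 2 edges as possible, and so on.

Nimbhorkar and Rameshwar [2] asked how to maintain such a matching while vertices and edges are added and deleted. They obtained update time $O(r(m+n))$, where $m=|E|$. Ghosal, Kunysz and Paluch [3] obtained $O(m+\min(rn,n^2))$ for vertex arrivals. In these two bounds $r$ is the largest rank in the matching.

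The authors of [2] contrast their bound with the much smaller update times known for approximate maximum matchings. They also identify the obstacle: one update can alter $\Omega(n)$ matched edges. Some relaxation is therefore necessary. A lexicographic objective does not lend itself to approximation ratios, and postponing updates, as in [4], ignores the most recent applicants. We keep exact optimality, take every present applicant into account, and relax only the capacities.

**Related work:** Changing capacities to obtain a good matching has been studied for static instances [5,6,7] and for school choice in two rounds [8]. Spare capacity is known to reduce reassignments in online matching, flow and load balancing [9,10,11]. Those algorithms keep a feasible or approximately optimal assignment, so they can choose short augmenting paths. In our problem the preferences dictate the path.

A special case of our problem is *list labeling*, the task of keeping keys sorted in an array with gaps. With a constant fraction of gaps, its deterministic amortized cost is $\Theta(\log^2n)$ [12,13].

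### 1.1 Our Contribution

The instance starts empty, and updates are revealed one at a time. An update adds or deletes an edge, or a vertex with its edges. Adding or deleting a post $p$ counts as $c(p)$ updates. Three bounds are known in advance: $n$ on the number of applicants plus seats, $d$ on the length of an applicant's list, and $r$ on all ranks. Degrees of posts are unrestricted.

A *change* is an edge entering or leaving the matching. Let $\nu$ be the current maximum size of a matching under the true capacities $c$.

**Definition 1 (Adjustment).** Integer capacities $\tilde c$ form an *$\varepsilon$-adjustment* if $\sum_p|\tilde c(p)-c(p)|\le\varepsilon\nu$ and $c^-(p)\le\tilde c(p)\le c^+(p)$ for every post $p$. The limits depend on the *mode*:

- *Overbooking:* $c^-=c$ and $c^+=c+\lceil\varepsilon c\rceil$.
- *Underbooking:* $c^-=c-\lceil\varepsilon c\rceil$ and $c^+=c$.

**Theorem 1.** *Fix a mode and $1/n\le\varepsilon\le1$. A deterministic algorithm maintains an $\varepsilon$-adjustment $\tilde c$ and an explicit matching that is rank-maximal under $\tilde c$, with the following amortized costs per update.*

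*(a) It makes $O(\varepsilon^{-3}\log^4n)$ changes, independently of $r$ and $d$.*

*(b) If all capacities are promised to be at least $C\varepsilon^{-1}\log n$, for an absolute constant $C$, it makes $O(\varepsilon^{-1}\log^2n)$ changes.*

*(c) It takes time $rd\,\varepsilon^{-4}n^{o(1)}$. With the Las Vegas flow algorithm of [15], the expected time is $rd\,\varepsilon^{-4}\log^{O(1)}n$. Each edge that arrives with a new post costs a further $r\log^{O(1)}n$.*

*The same holds for maximum-weight matchings with integer weights in $[1,W]$, with $\log(2W)$ in place of $r$.*

The matching is also close to optimal under the true capacities. By [2, Lemma 3], applied with one post per seat, adding a seat raises the number of edges of rank at most $i$ in a rank-maximal matching by 0 or 1. Thus with overbooking, for every $i$, we match at least as many applicants at rank $i$ or better as a true rank-maximal matching does. With underbooking we respect all true capacities and fall short by at most $\varepsilon\nu$.

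The next theorem shows that the adjustment is necessary, that (b) is tight for constant $\varepsilon$, and that overbooking requires amortization.

**Theorem 2.** *The following hold on instances with complete lists and $O(n)$ ranks, for any $\varepsilon\le1$.*

*(a) With $\tilde c=c\equiv1$, every algorithm needs $\Omega(n)$ amortized changes.*

*(b) In either mode, and for every common capacity $c\le\sqrt n$, every deterministic algorithm needs $\Omega(\log^2n)$ amortized changes.*

*(c) With overbooking and $c\equiv1$, every algorithm makes $\Omega(\sqrt n)$ changes in some update.*

The method also applies to two-sided preferences.

**Theorem 3.** *Suppose applicants have strict lists and each post orders its neighbours by distinct scores. Then parts (a) and (b) of Theorem 1 hold with "stable" in place of "rank-maximal". The deterministic amortized time is $d\,\varepsilon^{-4}\log^{O(1)}n$, plus $\log^{O(1)}n$ for each edge that arrives with a new post.*

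Our starting point is the observation of [2,3] that one update acts along one alternating path. We stop such paths early by letting the posts on them absorb the disturbance. The main step is a local repair that preserves exact optimality, at a cost proportional to the disturbance. A deterministic dynamic rounding then makes one spare seat per post sufficient when capacities are 1.

Several ideas are borrowed. Dividing slack among logarithmically many scales comes from list labeling [12], and our schedule is a form of the logarithmic method [16]. Letting each vertex absorb a little flow comes from local flow algorithms and expander pruning [17,18]. Rounding a slowly changing fractional assignment follows [9,11].

### 1.2 Organization of the paper

Section 2 has definitions and known tools. Section 3 fixes the parameters and outlines the algorithm. Section 4 describes and analyzes it, and Section 5 lists open questions. The appendices prove Theorem 2, Lemma 3 and Theorem 3.

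## 2 Preliminaries

Put $c(a)=1$ for every applicant $a$. Give an edge of rank $i$ the weight $(n+1)^{r-i}$. A matching has at most $n$ edges, so under any capacities it is rank-maximal exactly when it has maximum weight. We therefore work with integer weights $1\le w(e)\le W$.

**Definition 2 (State).** A *state* consists of nonnegative integers $x(e)$ on the edges, and nonnegative integer *quotas* $q(v)$ and *prices* $y(v)\le W$ on the vertices. The *load* $x(v)=\sum_{e\ni v}x(e)$ must be at most $q(v)$. The *slack* of $v$ is $s(v)=q(v)-x(v)$, and $v$ is *full* if $s(v)=0$. The *support* is the set of edges with $x(e)>0$.

**Definition 3 (Optimal state).** The *reduced cost* of an edge $uv$ is $\bar w(uv)=y(u)+y(v)-w(uv)$. A state is *optimal* if $\bar w\ge0$, with equality on the support, and every vertex of positive price is full.

**Lemma 1.** *The following operations preserve optimality.*

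*(a) Shedding a unit at a vertex $v$ with $q(v)>0$. If $v$ has slack, this decreases $q(v)$ by one. Otherwise it picks a support edge $vv'$ and decreases $x(vv')$, $q(v)$ and $q(v')$ by one.*

*(b) Adding a vertex with quota 0 and price $W$, or deleting a vertex with quota 0.*

*(c) Changing $x$ within its support while keeping all loads.*

*Proof.* No operation enlarges the support or gives slack to a full vertex. Every edge at a vertex of price $W$ has nonnegative reduced cost. ∎

**Minimum-cost flows:** Let $\tau=n^{o(1)}$ when we use the deterministic algorithm of [14]. Let $\tau=\log^{O(1)}n$, with time measured in expectation, when we use [15, Theorem 2.1].

**Lemma 2 ([14,15]).** *Consider a network with $N\le n^{O(1)}$ arcs, integer supplies and capacities of magnitude $n^{O(1)}$, and nonnegative $\ell$-bit integer costs. An integral minimum-cost flow and integral optimal potentials can be found in time $O(N\ell\tau)$.*

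For short costs this is the cited result. Potentials are distances in the residual graph, and one more flow computation finds them.

Long costs are handled by standard bit scaling [19]. After the potentials are doubled and the next bit is introduced, all residual reduced costs are at least $-1$. Reoptimizing then changes a reduced cost by at most the number $k$ of nodes. An arc whose reduced cost exceeds $2k+1$ in absolute value keeps its flow for good and is dropped. So all $\ell$ phases have short costs.

**Forests and rounding:** Dynamic trees [20] support links, cuts, and pushing flow or finding a bottleneck along a tree path. Euler tour trees [21] give the size of either side of a tree edge. Each operation takes $O(\log n)$ amortized time.

A fractional circulation on $N$ arcs with linear costs can be made integral in $O(N\log N)$ time, rounding each arc up or down and not increasing the cost [22].

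## 3 Preprocessing and overview

### 3.1 Preprocessing

We assume $\varepsilon\le1/12$ and prove the bound $12\varepsilon\nu$ on the total adjustment. Running the algorithm with $\varepsilon/12$ then gives Theorem 1.

Let $L$ be the least positive integer with $2^L\ge3n\lceil8L/\varepsilon\rceil$, so $L=O(\log n)$. Each applicant is divided into $K$ units. In general $K=\lceil8L/\varepsilon\rceil$. If all capacities are at least $8L/\varepsilon$, we take $K=1$. Either way $\varepsilon Kc(p)\ge8L$ for all posts. Define

$$\rho(p)=\Big\lfloor\frac{\varepsilon Kc(p)}{8L}\Big\rfloor,\qquad U(p)=2Kc(p),\qquad\Lambda=\frac{32L}{\varepsilon},\qquad\eta=\frac\varepsilon8 .$$

Then $\rho(p)\ge1$ and $U(p)\le\Lambda\rho(p)$.

We store sparse integer vectors $\xi_1,\dots,\xi_L$ on the posts, called *layers*, with $|\xi_j(p)|\le2\rho(p)$. Initially they are zero. They define the *targets*

$$t(a)=K,\qquad t(p)=Kc(p)\pm\lfloor\varepsilon Kc(p)/2\rfloor+\sum_j\xi_j(p),$$

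with $+$ for overbooking and $-$ for underbooking.

The layers contribute at most $\varepsilon Kc(p)/4$ in absolute value. The floor loses less than $1\le\varepsilon Kc(p)/8$. Hence

$$c^-(p)+\eta\le \frac{t(p)}K\le c^+(p)-\eta,\qquad\Big|\frac{t(p)}K-c(p)\Big|\le\varepsilon c(p).\tag{1}$$

In particular $Kc(p)/2\le t(p)\le U(p)$.

Between updates we hold an optimal state with $q=t$. Each vertex stores its load and its support edges. Each post $p$ keeps its edges in a search tree with keys $y(a)-w(ap)$, which orders them by reduced cost. A change in an applicant's price costs $O(d)$ tree operations.

### 3.2 An overview of the algorithm

An update leaves some quotas below their targets. We call $t(v)-q(v)$ the *deficit* of $v$. To remove a total deficit $D$, we push it through the graph while preserving optimality. Each post absorbs at least $\rho(p)$ units, by moving its target, before it passes any on. The posts that pass units on thus have total load at most $\Lambda D$, and this confines the work.

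The absorbed amounts are recorded in a layer. When the low layers hold too much, we release their contents as fresh deficits and absorb these into a higher layer. Finally, if $K>1$, we follow $x/K$ with an integral matching inside its support. The same prices certify that this matching is optimal.

## 4 The Algorithm

### 4.1 A round

**Description of a round:** A round starts from an optimal state and is given:

- a set $X$ of vertices on one side, with integer requests $b(u)\ge0$ of total $B$;
- a set $H$ of edges at $X$ that includes all support edges at $X$;
- an integer allowance $h(v)\ge0$ for each $v\in Y$, where $Y$ is the set of other endpoints of $H$.

For $v\in Y$, let $o(v)$ be its load on edges outside $H$. For $u\in X$, let $\beta(u)$ be the least reduced cost of an edge at $u$ outside $H$, or $\infty$ if there is none. We build a network in which each $u\in X$ sends $b(u)$ units to a sink $\sigma$.

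| Arc | Capacity | Cost |
|---|---|---|
| $u\to v$, for $uv\in H$ | $\infty$ | $\bar w(uv)$ |
| $v\to u$, for $uv\in H$ | $x(uv)$ | $0$ |
| $v\to\sigma$, for $v\in Y$ | $s(v)+h(v)+o(v)$ | $0$ |
| $u\to\sigma$, for $u\in X$ | $\infty$ | $\min(y(u),\beta(u))$ |

Among the integral minimum-cost flows, choose $f$ to minimize the total flow on arcs of the types $v\to u$ and $u\to\sigma$. To find it, multiply all costs by a number larger than the number of nodes and add 1 on these arcs. Call $f(v,\sigma)$ the *intake* of $v$. Call $v$ *saturated* if its intake equals the capacity of $v\to\sigma$.

The state changes as follows.

1. Add $f(u,v)-f(v,u)$ to $x(uv)$ for each $uv\in H$.
2. Each $v\in Y$ makes room for its intake. It first uses its slack, and then raises $q(v)$ by up to $h(v)$. For each remaining unit it performs an *eviction*: it picks a support edge $vu'\notin H$ and decreases $x(vu')$ and $q(u')$ by one. Note that $u'\notin X$.
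3. If $u\in X$ has $y(u)\le\beta(u)$, add $b(u)$ to $q(u)$. Otherwise add $b(u)-f(u,\sigma)$, and say that $f(u,\sigma)$ units are *stuck* at $u$.

**Analysis of a round:** The following lemma is proved in Appendix B.

**Lemma 3.** *The new state is optimal after a change of prices on $X$ and on saturated vertices. One further flow computation gives these prices. Moreover:*

*(R1) The intakes and stuck units add up to at most $B$.*

*(R2) If $x$ decreases on an edge at $v\in Y$, then $q(v)$ rises by $h(v)$.*

*(R3) Suppose a unit is stuck at $u$, and all edges of $H$ at $u$ had reduced cost at most $\beta(u)$. Then all neighbours of $u$ in $H$ are saturated.*

### 4.2 Local repair

**Description of the repair:** The input is an optimal state with $q\le t$ and total deficit at most $D$. One layer is zero and will record the changes of targets. There are two phases. Within a phase, a post becomes *exhausted* once its target has moved by at least $\rho(p)$ in that phase.

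**Phase 1 (applicants).** While some applicant has a deficit, perform the following round.

- $X$ consists of the applicants that have a deficit or a support edge to an exhausted post. Their requests are their deficits.
- $H$ consists of all edges at $X$.
- $h(p)=0$ if $p$ is exhausted, and $h(p)=\rho(p)$ otherwise.

Whenever the round raises $q(p)$, raise $t(p)$ by the same amount.

**Phase 2 (posts).** Now $q(a)=K$ for every applicant. Repeat the following two steps until no deficit remains.

1. Each unexhausted post lowers its target by the smaller of its deficit and $\rho(p)$. After this, only exhausted posts have deficits.
2. Perform a round in which $X$ is the set of exhausted posts, the requests are the deficits, and $h=0$.

A post may have very high degree, so step 2 needs a careful choice of $H$. The *room* of an applicant $a$ is $K$ minus its load on edges to $X$. This will be the capacity of $a\to\sigma$. For each $p\in X$, put its support edges in $H$. Also scan all its edges in order of increasing reduced cost and put them in $H$. Stop when the scanned applicants have total room at least $2dU(p)$, or when no edge remains.

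**Analysis of the repair:**

**Lemma 4.** *The repair ends in an optimal state with $q=t$. The change $\xi$ of the targets satisfies $|\xi(p)|\le2\rho(p)$ and $\|\xi\|_1\le D$. The change of $x$ has $\ell_1$-norm $O(\Lambda D)$. There are $O(\Lambda\log(2D))$ rounds, each with $O(d\Lambda D)$ arcs and data structure operations.*

*Proof.* Optimality follows from Lemma 3. A target moves by at most $\rho(p)$ at a time, and stops moving when the post is exhausted. So it rises by less than $2\rho(p)$ in Phase 1 and falls by less than $2\rho(p)$ in Phase 2. Hence (1) holds throughout, and $x(p)\le U(p)$.

By (R1), the total deficit never increases, and it falls by at least the distance that targets move. Thus $\|\xi\|_1\le D$, and in each phase

$$\sum_{p\text{ exhausted}}U(p)\le\Lambda\sum_{p\text{ exhausted}}\rho(p)\le\Lambda D.\tag{2}$$

*Phase 1.* No unit is stuck, since $\beta=\infty$. Consider a round with total request $B$. Let $R$ be the total rise in the posts' quotas. Let $B'$ be the number of evictions, which is the next total request. By (R1), $B'+R\le B$.

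A post that was already exhausted has $o(p)=0$ and evicts nothing. Any other post that evicts has raised its quota by $\rho(p)$, and evicts at most $U(p)\le\Lambda\rho(p)$ units. So $B'\le\Lambda R$, and therefore

$$B'\le\Big(1-\frac1{\Lambda+1}\Big)B.$$

This bounds the number of rounds, and the requests of all rounds sum to $O(\Lambda D)$.

By (2), the net change of $x$ at posts that end the phase exhausted is at most $2\Lambda D$. At any other post no edge decreases, by (R2). The change there is the sum of its intakes, and all intakes together are $O(\Lambda D)$. Finally, (2) gives $|X|\le D+\Lambda D$, and $|H|\le d|X|$.

*Phase 2.* Applicants keep their quotas, since $h=0$. Consider a round with total request $B$, and let $S$ be the set of posts with stuck units.

For $p\in S$ we have $\beta(p)<\infty$, so its scanned applicants have total room at least $2dU(p)$. By (R3), all of them are saturated. An applicant is scanned by at most $d$ posts, so (R1) gives

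$$\sum_{p\in S}2dU(p)\le dB.$$

The units stuck at $p$ form its new deficit, which is at most $t(p)\le U(p)$. Hence the number $B_s$ of stuck units is at most $B/2$.

The other new deficits arise from evictions, and lie at unexhausted posts. Their total $B_e$ satisfies $B_s+B_e\le B$. Each such deficit is at most $\Lambda\rho(p)$, so step 1 removes at least a $1/\Lambda$ fraction of it. The next total request is therefore at most

$$B_s+\Big(1-\frac1\Lambda\Big)B_e\le\Big(1-\frac1{2\Lambda}\Big)B.$$

Again this bounds the number of rounds, and the requests sum to $O(\Lambda D)$. The net change of $x$ at posts that end the phase exhausted is at most $2\Lambda D$. Elsewhere $x$ changes only by evictions, of which there are $O(\Lambda D)$.

It remains to bound the size of a round. By (2), there are at most $\Lambda D$ support edges at $X$. Hence at most $\Lambda D$ applicants have room 0, and they account for at most $d\Lambda D$ scanned edges. Each $p\in X$ scans at most $2dU(p)$ other edges. So $|H|=O(d\Lambda D)$.

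An applicant whose price changes is saturated, and so ends the round with all its units on $X$. There are at most $\Lambda D$ such applicants. Updating the search trees thus takes $O(d\Lambda D)$ operations. ∎

### 4.3 Addition and deletion of a vertex or an edge

As in [2], an edge update is carried out by deleting its applicant and adding it back with the new list. So it suffices to treat a vertex $v$.

**Description of the update:** Put $D_0=2Kc(v)$.

1. To add $v$, give it quota 0 and price $W$. To delete $v$, shed units until $q(v)=0$, and then remove it from the graph and the layers. The total deficit is now at most $D_0$.
2. Find the least $j\ge1$ such that $D:=D_0+\sum_{i\le j}\|\xi_i\|_1\le2^j$.
3. Set $\xi_1,\dots,\xi_j$ to zero. At each post, shed units until $q(p)\le t(p)$.
4. Run the repair, and store the change of targets as $\xi_j$.

**Analysis of the update:** An index $j\le L$ exists, because $D_0\le2Kn$ and the layers have total norm at most $Kn$. In step 3, moving a target by one causes at most one shedding and at most one unit of deficit. So steps 1 and 3 shed at most $D$ units, and the repair starts with deficit at most $D$.

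The *movement* of an update is the $\ell_1$-distance between $x$ before step 1 and after step 4.

**Lemma 5.** *Over $T$ updates, the total movement is $O(\Lambda KLT)$. The rounds have $O(d\Lambda^2KL^2T)$ arcs and data structure operations in total.*

*Proof.* By Lemma 4 and $D\le2^L$, it suffices to show that the values $D$ sum to $O(KLT)$. Put $D'=D_0+\sum_{i<j}\|\xi_i\|_1$. Then $D'\ge D/2$. For $j>1$ this holds because $D'>2^{j-1}$, and for $j=1$ because $D\le2\le D_0$.

Consider the potential $\Psi=\sum_i(L-i)\|\xi_i\|_1$. Step 1 does not increase it. The new layer has norm at most $D$, so steps 3 and 4 increase $\Psi$ by at most

$$(L-j)D_0-\sum_{i<j}(j-i)\|\xi_i\|_1\le LD_0-D'.$$

Since $\Psi$ starts at 0 and is nonnegative, $\sum D\le2L\sum D_0=O(KLT)$. ∎

### 4.4 Rounding

If $K=1$, then $x$ is already a matching $M$. Otherwise we maintain $M$ as follows.

**Description of the rounding:** Give each applicant $a$ a private *dummy* post, joined to it by an edge of value $s(a)$. Every applicant now has load exactly $K$. Being assigned to the dummy means being unmatched.

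We keep the support $F$, including dummy edges, a forest. After an update, we record the new values of old edges and remove those of value 0. We then insert the new support edges one at a time. When an edge closes a cycle, we alternately increase and decrease $x$ around the cycle until some value is 0, and remove all edges of value 0.

Dummy edges lie on no cycle, so optimality is preserved by Lemma 1(c). The values of $x$ are held in dynamic trees. Each access, insertion or removal thus takes $O(\log n)$ amortized time.

The matching $M\subseteq F$ assigns every applicant to one real or dummy post. Put $z(p)=x(p)/K$ and $\delta(p)=\deg_M(p)-z(p)$. We maintain

$$|\delta(p)|<1+\eta\quad\text{for every post }p.\tag{3}$$

Direct the edges of $M$ from posts to applicants, and the other edges of $F$ from applicants to posts. After updating $F$, we restore (3) in three steps.

1. Unassign the applicants whose edges have left $F$. While a post has $\delta\ge1+\eta$, unassign one of its applicants.
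2. From each unassigned applicant in turn, walk forward along arcs, never entering an applicant of degree 1 in $F$. Stop at the first post with $\delta<\eta$, and switch $M$ along the walk.
3. While a post has $\delta\le-1-\eta$, walk backward along arcs from it. Stop at the first post with $\delta>-\eta$, and switch $M$ along the walk.

When a walk has two or more ways to continue, it examines any two and enters the smaller subtree. We call such a vertex a *fork*.

A forward walk assigns its applicant and raises $\delta$ by one at its last post, where $\delta$ stays below $1+\eta$. A backward walk raises $\delta$ by one at its first post. It lowers $\delta$ by one at its last post, where $\delta$ stays above $-1-\eta$. No other value of $\delta$ changes, so the steps restore (3).

To control the total adjustment, we occasionally *refresh* $M$. Let $\mu$ be the sum of $z(p)$ over real posts. For a real post, define

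$$\phi_p(k)=\begin{cases}|k-c(p)|&\text{if }z(p)\ge(1-\varepsilon)c(p),\\ \max(k-c(p),0)&\text{otherwise.}\end{cases}$$

This function is linear between $\lfloor z(p)\rfloor$ and $\lceil z(p)\rceil$. So rounding the flow $x/K$ by [22] gives an assignment $M\subseteq F$ with $|\delta|<1$ and

$$\sum_p\phi_p(\deg_M(p))\le\sum_p\phi_p(z(p)).\tag{4}$$

A refresh replaces $M$ by this assignment. Let $Q$ count how often, since the last refresh, an update has altered a load $x(p)$ or steps 1–3 have altered a degree $\deg_M(p)$. We refresh at the end of an update if $Q>\varepsilon\mu$.

Finally, for either value of $K$, we define

$$\tilde c(p)=\begin{cases}\deg_M(p)&\text{if }p\text{ is full},\\ \max(\deg_M(p),c(p))&\text{otherwise.}\end{cases}$$

**Analysis of the rounding:**

**Lemma 6.** *Every walk reaches a stopping post within $O(\varepsilon^{-1}\log n)$ steps.*

*Proof.* Give an arc $e$ the value $g(e)=1-x(e)/K$ if $e\in M$, and $g(e)=x(e)/K$ otherwise. Then $0\le g\le1$. At an assigned applicant, the incoming and outgoing totals are equal. At a post, the outgoing total minus the incoming total is $\delta(p)$. An arc into an applicant of degree 1 has value 0.

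A forward walk can leave its first applicant, and it can leave every applicant of degree at least 2. A post with $\delta\ge\eta$ has an outgoing arc of positive value, which the walk may use. A backward walk can leave every applicant, since all are assigned by then. A post with $\delta\le-\eta$ has an incoming arc. So no walk is blocked before it stops.

A directed walk in a forest is a simple path. At each fork, the subtree ahead shrinks by at least half. There are thus at most $\log_2(2n)$ forks.

At an inner vertex that is not a fork, the next arc carries the whole total in the direction of travel. So the value of $g$ along the walk does not decrease there, and at a post it increases by at least $\eta$. A stretch of such vertices therefore contains at most $1/\eta$ posts. ∎

**Lemma 7.** *After every update, $M$ has maximum weight under $\tilde c$. Moreover $c^-\le\tilde c\le c^+$, $\ \nu/4\le\mu\le2\nu$, and $\sum_p|\tilde c(p)-c(p)|\le12\varepsilon\nu$.*

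*Proof.* By (1) and (3), $\deg_M(p)<c^+(p)+1$. If $p$ is full, then $z(p)=t(p)/K$, and so also $\deg_M(p)>c^-(p)-1$. This gives $c^-\le\tilde c\le c^+$.

Every real edge of $M$ has reduced cost 0. An applicant of positive price is full, so its dummy edge is not in $F$ and it is matched. A post of positive price is full, so $\deg_M(p)=\tilde c(p)$. Hence

$$w(M)=\sum_a y(a)+\sum_p\tilde c(p)y(p).$$

Since $\bar w\ge0$, the right side bounds the weight of every matching under $\tilde c$.

The vector $x/(2K)$ is a fractional matching under $c$, so $\mu\le2\nu$. Every edge has an endpoint of positive price, which is full. A full vertex has $c(v)\le2x(v)/K$. Thus $\nu\le\sum_{v\text{ full}}c(v)\le4\mu$.

By (1), $|\tilde c(p)-c(p)|\le\phi_p(\deg_M(p))$ and $\phi_p(z(p))\le2\varepsilon z(p)$. The difference $\phi_p(\deg_M(p))-\phi_p(z(p))$ is less than 2 in absolute value, by (3). It depends only on $x(p)$ and $\deg_M(p)$, and vanishes when both are zero. By (4), these differences sum to at most $4Q\le4\varepsilon\mu$. For $K=1$ they are all zero. The total adjustment is therefore at most $6\varepsilon\mu\le12\varepsilon\nu$. ∎

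### 4.5 Proof of Theorem 1

Correctness is Lemma 7. If $K=1$, the number of changes equals the movement. By Lemma 5 it is $O(\Lambda LT)=O(\varepsilon^{-1}T\log^2n)$, which proves (b).

In general the total movement is at most some $Z=O(\varepsilon^{-2}T\log^3n)$. This remains true with dummy edges included, since they add at most the movement of the real edges plus $O(K)$ per update. Cancelling cycles alters no load and creates no support edge. So at most $Z$ edges ever enter the support, and at most $Z$ leave it.

A new applicant, an edge leaving $F$, and a unit change of a load each cause $O(1)$ walks. So there are $O(Z)$ walks. By Lemma 6 they make $O(Z\varepsilon^{-1}\log n)$ changes.

The counter $Q$ is incremented $O(Z)$ times. Since $\deg_M\le2c$, the matching has at most $2\nu\le8\mu$ real edges. A refresh thus makes $O(\mu)=O(Q/\varepsilon)$ changes, for a total of $O(Z/\varepsilon)$. This proves (a).

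For (c), Lemma 5 gives $O(d\,\varepsilon^{-3}T\log^5n)$ arcs and data structure operations. All numbers have $O(\log(nW))$ bits, so each arc costs $O(\tau\log(nW))$ by Lemma 2.

Each vertex keeps lists of the arcs that walks may use, so a step of a walk takes $O(\log n)$ time. A refresh involves only the applicants with a real support edge, and hence $O(K\mu)=O(KQ/\varepsilon)$ arcs. The amortized time is therefore

$$d\,\varepsilon^{-4}\,\tau\log(2W)\log^{O(1)}n.$$

In addition, each edge of a new post is inserted into a search tree, and its later removal is charged to that insertion. For ranks, $\log(2W)=O(r\log n)$. ∎

## 5 Discussion

With a few spare seats, an exactly rank-maximal matching can be maintained with polylogarithmically many amortized changes. For constant $\varepsilon$ and a common capacity between $C\varepsilon^{-1}\log n$ and $\sqrt n$, the deterministic cost is $\Theta(\log^2n)$. In this range, arbitrary preferences are no harder than a sorted array.

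For unit capacities our bounds leave a gap between $\log^2n$ and $\log^4n$. Randomization improves list labeling to nearly logarithmic cost [23], and we do not know whether it does so here. Our bound on the total adjustment also allows the same post to remain closed or overbooked for a long time. It would be useful to spread this burden evenly among the posts.

## References

1. R. Irving, T. Kavitha, K. Mehlhorn, D. Michail, K. Paluch. Rank-maximal matchings. *ACM Trans. Algorithms*, 2006.
2. P. Nimbhorkar, Arvind Rameshwar V. Dynamic rank-maximal matchings. arXiv:1704.00899.
3. P. Ghosal, A. Kunysz, K. Paluch. The dynamics of rank-maximal and popular matchings. arXiv:1703.10594.
4. M. Gupta, R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. *FOCS*, 2013.
5. T. Nguyen, R. Vohra. Near-feasible stable matchings with couples. *Amer. Econ. Rev.*, 2018.
6. J. Chen, G. Csáji. Optimal capacity modification for many-to-one matching problems. arXiv:2302.01815.
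7. Santhini K. A., R. R. Ravi, M. Nasre. Matchings under one-sided preferences with soft quotas. arXiv:2611.05037.
8. K. Gajulapalli, J. Liu, T. Mai, V. Vazirani. Stability-preserving, time-efficient mechanisms for school choice in two rounds. arXiv:1904.04431.
9. A. Gupta, A. Kumar, C. Stein. Maintaining assignments online: matching, scheduling, and flows. *SODA*, 2014.
10. A. Bernstein, J. Holm, E. Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. *J. ACM*, 2019.
11. R. Krishnaswamy, S. Li, V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. *STOC*, 2023.
12. A. Itai, A. Konheim, M. Rodeh. A sparse table implementation of priority queues. *ICALP*, 1981.
13. J. Bulánek, M. Koucký, M. Saks. Tight lower bounds for online labeling problem. arXiv:1112.5636.
14. J. van den Brand, L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
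15. A. Wice. Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496.
16. J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
17. L. Orecchia, Z. A. Zhu. Flow-based algorithms for local graph clustering. *SODA*, 2014.
18. T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.
19. H. Gabow. Scaling algorithms for network problems. *JCSS*, 1985.
20. D. Sleator, R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.
21. M. Henzinger, V. King. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *J. ACM*, 1999.
22. D. Kang, J. Payor. Flow rounding. arXiv:1507.08139.
23. M. Bender, A. Conway, M. Farach-Colton, H. Komlós, M. Koucký, W. Kuszmaul, M. Saks. Nearly optimal list labeling. *FOCS*, 2024.
24. M. Baïou, M. Balinski. The stable allocation (or ordinal transportation) problem. *Math. Oper. Res.*, 2002.
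25. D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.

## A Examples for the lower bounds

Take posts $p_1,p_2,\dots$, and give each applicant a distinct positive integer key. The applicant with key $k$ gives $p_i$ the rank $k+i$.

Under any capacities, the smallest key and the first post with a seat form the only usable edge of least rank. This edge lies in every rank-maximal matching. By induction, the unique rank-maximal matching fills the seats from left to right in key order.

*Proof of Theorem 2.* (a) Add $N=\lfloor n/2\rfloor$ posts, and then $N$ applicants with decreasing keys. Each arrival moves all earlier applicants.

(b) We use [13, Theorem 1(2)], which implies the following for some constant $C'$. A deterministic algorithm that keeps $N$ online keys from $\{1,\dots,C'N\}$ sorted in $8N$ cells makes $\Omega(N\log^2N)$ moves on some input.

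Let $N=\lfloor n/(12c)\rfloor$, and add $8N$ posts of capacity $c$. When item $k$ arrives, add a block of $4c$ applicants with keys $4ck+1,\dots,4ck+4c$. At least $8cN-\nu\ge4cN$ seats are available, so all applicants are matched.

Let $P(k,i)$ be the index of the post holding the $i$th member of block $k$. Store item $k$ in cell $P(k,2c)$. After each later block, leave it in place if its cell lies in the interval $[P(k,c),P(k,3c)]$. Otherwise move it to the current $P(k,2c)$.

A post holds at most $2c$ applicants. So the intervals of different items are disjoint and correctly ordered, and the items are stored in sorted order.

Suppose item $k$ moves because its cell is below $P(k,c)$. Members $c,\dots,2c$ of its block were at or before that cell when the item was last placed, and now they are after it. The other case is symmetric, with members $2c,\dots,3c$. Each move thus accounts for at least $c$ changes within its own block. This gives $\Omega(cN\log^2N)$ changes in $12cN$ updates, and $\log N=\Omega(\log n)$.

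(c) Use the sequence from (a). Every capacity is 1 or 2. Hence applicants that are consecutive in key order occupy equal or adjacent posts, and each new applicant goes to $p_1$.

Suppose every arrival moves at most $R$ earlier applicants. If there are more than $R$ earlier applicants, each moved one is within $R$ places in key order of an unmoved one. It therefore moves by at most $2R$ posts. Otherwise everyone is in the first $R+1$ posts, and the same bound holds.

So each arrival raises the sum of the applicants' post indices by at most $2R^2+1$. The final sum is at least $N^2/4$. Hence $R=\Omega(\sqrt N)$. ∎

## B Details of a round

*Proof of Lemma 3.* All $B$ units enter $\sigma$, which gives (R1). Costs are nonnegative and every directed cycle uses an arc $v\to u$. By the tie-breaking rule, $f$ is therefore acyclic. In particular, an infinite capacity can be represented by $B+1$.

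For (R2), an eviction at $v$ occurs only after its allowance is used up. Suppose instead that $f(v,u)>0$ and $v$ is not saturated. Move one unit from a flow path $v\to u\to\dots\to\sigma$ to the arc $v\to\sigma$. The cost does not rise and the secondary objective falls, a contradiction. So $v$ is saturated and has used its allowance.

For (R3), the arc $u\to\sigma$ has cost $\beta(u)$ and carries flow. If a neighbour $v$ in $H$ were not saturated, moving a unit to $u\to v\to\sigma$ would give the same contradiction.

For the prices, take integral optimal potentials $\lambda$ for the original costs, with $\lambda(\sigma)=0$. Complementary slackness says that an arc $i\to j$ of cost $\gamma$ satisfies

$$\lambda(i)\le\gamma+\lambda(j)\ \text{ if it is below capacity},\qquad\lambda(i)\ge\gamma+\lambda(j)\ \text{ if it carries flow}.$$

Both ends of an arc with flow have flow paths to $\sigma$, so their potentials are nonnegative. Replacing $\lambda$ by $\max(\lambda,0)$ thus preserves the second condition. It preserves the first because $\gamma\ge0$. So assume $\lambda\ge0$.

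Set $y'(u)=y(u)-\lambda(u)$ on $X$ and $y'(v)=y(v)+\lambda(v)$ on $Y$. The arc $u\to\sigma$ gives $\lambda(u)\le\min(y(u),\beta(u))$, so $y'\ge0$. If $\lambda(v)>0$, then $v$ is saturated. It then ends the round full, with no load outside $H$.

We check the three kinds of affected edges.

- An edge $uv\in H$ has new reduced cost $\bar w(uv)-\lambda(u)+\lambda(v)\ge0$. If it is in the new support, then either $f(u,v)>0$ or $f(v,u)<x(uv)$. The first case gives equality directly. In the second, $\bar w(uv)=0$ and $\lambda(v)\le\lambda(u)$, which also gives equality.
- An edge at $u\in X$ outside $H$ stays outside the support. Its reduced cost falls by at most $\lambda(u)\le\beta(u)$, so it remains nonnegative.
- Any other edge at $v\in Y$ gains $\lambda(v)$ in reduced cost. If $\lambda(v)>0$, it is outside the new support.

Next we check that vertices of positive price are full. No vertex outside $X$ gains slack, and those whose prices rise are full. Suppose $u\in X$ has slack afterwards. Either it had slack before, so $y(u)=0$, or $f(u,\sigma)>0$ and $y(u)\le\beta(u)$, so $\lambda(u)=y(u)$. In both cases $y'(u)=0$.

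Finally, a vertex with $y'>W$ has no support edge, and lowering its price to $W$ preserves optimality. ∎

## C Details for stable matchings

*Proof of Theorem 3.* We drop the prices and use stable allocations [24]. An edge $e$ is *dominated at* its endpoint $v$ if $v$ is full and likes each of its support edges at least as much as $e$. A state is now called optimal if every edge is dominated at some endpoint. Lemma 1 still holds, since supports only shrink and full vertices remain full.

**A round.** We replace the flow computation by deferred acceptance [25]. Let $Y$ be the set of all neighbours of $X$, and add $b(u)$ to $q(u)$ for each $u\in X$.

While some $u\in X$ has slack and an edge that is not dominated at the other end, it *proposes* along its best such edge $uv$. This increases $x(uv)$ by one. Vertex $v$ uses its slack if it has any. Failing that, it raises its quota if some allowance remains. Failing that, it decreases $x$ on its worst support edge $vu'$. If $u'\notin X$, this is an eviction, and $q(u')$ decreases too.

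A full vertex $v\in Y$ stays full and receives proposals only along edges better than its worst support edge. So domination at $v$ persists. Domination also persists at vertices outside $X\cup Y$.

For $u\in X$, every edge that $u$ prefers to one of its support edges is dominated at the other end. This holds initially, and the choice of proposals preserves it. At termination, consider an edge at $u$ that is not dominated at the other end. Then $u$ is full, so the edge is dominated at $u$. The new state is therefore optimal.

No unit is stuck, and (R2) holds by construction. For (R1), call a proposal *final* if it decreases no edge at $X$. The intake of $v$ is the number of final proposals it receives. A vertex that had slack before the round never proposes, since all its edges are dominated at their other ends. The other vertices of $X$ start with total slack at most $B$. A final proposal lowers this total, and no proposal raises it. This proves (R1).

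Once an edge $uv$ has decreased, it is dominated at $v$ and never increases again in that round. So each edge carries at most $K$ proposals.

In Phase 1 there are $O(d\Lambda D)$ edges at $X$. In Phase 2, an applicant that receives a proposal either had a support edge to $X$ initially, or its first proposal is final. So $O(\Lambda D)$ applicants and $O(d\Lambda D)$ edges are involved. Hence a round has $O(dK\Lambda D)$ proposals.

Applicants find their next proposal by advancing through their lists. Each post keeps a search tree of its edges that are not dominated at the applicant. In a round of Phase 2 these trees only lose edges. In Phase 1 we update them at the end of each round. Either way this costs $O(d\log n)$ per affected applicant, as does each shedding or removal of a support edge.

Lemmas 4 and 5 now hold as before, with an extra factor $K$ in the number of operations.

**Rounding.** Section 4.4 applies unchanged. Its bounds on $\tilde c$ and $\mu$ used optimality only to ensure that each edge has a full endpoint, and this still holds.

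It remains to check stability. Let $ap\notin M$. If it is dominated at $a$, then $a$ is full and is matched along a support edge that it prefers. If it is dominated at $p$, then $\deg_M(p)=\tilde c(p)$, and $p$ prefers all its assigned applicants to $a$. So no edge blocks $M$.

No minimum-cost flow is needed, and the amortized time is $d\,\varepsilon^{-4}\log^{O(1)}n$. ∎
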